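\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\ms}{\mu_\star}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Drop}{\mathsf{Drop}}
\newcommand{\Prox}{\mathsf{Prox}}
\newenvironment{algo}[1]
{\par\medskip\hrule\smallskip\noindent\textbf{#1}\par\smallskip\noindent\ignorespaces}
{\par\smallskip\hrule\medskip}

\title{Tuning-Free Adaptation to KL Geometry, Curvature, and Heavy Tails
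in Stochastic Weakly-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CARP-KL method of Nguyen, Nguyen, and Huynh adapts to an unknown
Kurdyka--\L{}ojasiewicz (KL) inequality in stochastic weakly-convex
optimization. It is given the weak-convexity modulus, a second-moment bound,
the horizon, and parameter ranges, and it loses a polylogarithmic factor
against the tuned rate. We present VERD-KL, which needs none of these inputs
and uses only stochastic subgradients and projections. The oracle may have just
a $p$-th moment, with $p\in(1,2]$ unknown. The KL inequality may hold relative
to several unknown critical values, so saddles and nonglobal minima are
allowed. Up to a factor depending only on the number of these values, the
Moreau stationarity of the output is bounded by the tuned rate plus a term
$\widetilde O(T^{-(p-1)/p})$. The bound holds in expectation, and with high
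probability uniformly in time. For every KL exponent above $1/2$ the added term
is of lower order, so the rate has no logarithm. A matching lower bound shows
that, for one critical value, the leading term is optimal up to a universal
constant.
\end{abstract}

\section{Introduction}

On a $\rho$-weakly convex objective, $T$ stochastic subgradients with second
moment at most $L^2$ suffice to reach Moreau stationarity $O(T^{-1/4})$
\cite{DD19}. Under a KL inequality with exponent $\theta\in[1/2,1]$ and
constant $c$, tuned restarts \cite{ERA26} improve this to the order
\[
 \tau_T=\Bigl(\frac{\rho L^2}{c^{1/\theta}T}\Bigr)^{\nu},
 \qquad \nu=\frac{\theta}{4\theta-1}.
\]
Nguyen, Nguyen, and Huynh \cite{NNH26} showed that $\theta$ and $c$ need not be
known. Their method, CARP-KL, divides the budget among $O(\log^3T)$ restart
schedules and selects an output with a proximal certificate. Its expected
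stationarity is
\begin{equation}\label{eq:carp}
 O\bigl(\tau_T\log^{3\nu}T+LT^{-1/2}\log^2T\bigr).
\end{equation}

That theorem takes $\rho$, $L$, $T$, and ranges for the KL parameters as input.
It also requires the trajectories to remain in a region where every stationary
point is a global minimizer. Its authors leave open high-probability bounds,
unknown oracle scale, and unknown horizon. We settle these three questions with
one algorithm. The same algorithm handles unknown $\rho$, infinite variance,
and several critical values, and it removes the factor $\log^{3\nu}T$.

In this algorithm, \emph{VERD-KL} (verified descent), a parameter guess
receives oracle calls only while it delivers a promised decrease of the
objective. The promise is checked with stochastic subgradients alone. A wrong
guess therefore either makes useful progress or is dropped quickly.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
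\item \textbf{Search at additive cost.}
We search over curvature and sample size without dividing the budget evenly
among the guesses. The analysis counts visits to near-critical values, so the
trajectory need not stay in one basin.

\item \textbf{Selection without the modulus.}
The stationarity measure itself depends on $\rho$. We show how to select among
candidates, at a constant-factor loss, without learning which guesses for
$\rho$ are valid.

\item \textbf{An oracle inequality with no problem inputs.}
Under a $p$-th moment bound, VERD-KL attains
\[
 \E\|\nabla f_{1/(2\rho)}(\widehat x_T)\|=O(T^{-\nu}),
 \qquad \frac1\nu=2-\frac1\theta+\frac p{p-1},
\]
for all $p\in(1,2]$ and $\theta>1/2$ simultaneously. The dependence of the
leading term on $\rho$, $L$, $c$, and $T$ is minimax optimal.
\end{enumerate}

\section{Related Work and Positioning}

\paragraph{KL rates and their optimality.}
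The closest results are \cite{NNH26} and the restart analysis of Elhishi, Roux,
and d'Aspremont \cite{ERA26}, which extends the smooth rates of \cite{FEHK22}.
The nearly adaptive schedule in \cite{ERA26} loses only a $\log\log T$ factor,
but uses $\rho$, $L$, and the current optimality gap. Masiha, Kiyavash, and
Thiran \cite{MKT26} prove matching lower bounds for the objective gap under
bounded variance, and \cite{ERA26} transfers them to the Moreau envelope. Ou
and Wang \cite{OW26} treat heavy tails for Polyak--\L{}ojasiewicz objectives.
Heavy-tailed weakly-convex problems without KL geometry are studied in
\cite{ZXJ25}.

\paragraph{Parameter-free methods.}
For smooth nonconvex problems, grid search matches tuned SGD up to logarithmic
factors \cite{AK24,ZYA26}. Jiang et al.\ \cite{JWY26} obtain the smooth rate
$T^{-1/4}$ without logarithms. Restarts driven by observed decrease are known
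for deterministic convex problems \cite{RG22}. Xie \cite{Xie26} adapts to
unknown $\rho$ by raising or lowering a proximal parameter after a noisy
descent test, as in stochastic trust-region methods \cite{BCMS19}. That method
uses a function-difference oracle and a target accuracy. Its stochastic
guarantee bounds the first time a near-stationary point is visited and does not
exploit KL geometry.

\paragraph{Borrowed techniques.}
Our descent test and up-and-down rule follow \cite{BCMS19,Xie26}. Estimating a
function difference by a gradient at a random point of a segment comes from
\cite{ZLJ20,CMO23}. The proximal score is that of \cite{NNH26}, and similar
post-processing appears in \cite{DG19}. Geometrically increasing regularization
is used for convex problems in \cite{AZ18,DDXZ21}, and median amplification
goes back to \cite{NY83}. The $p$-th moment analyses of AdaGrad and of strongly
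convex SGD follow \cite{Liu25,FHL25}. Our lower bound adapts the probabilistic
zero-chain of \cite{ACD23}, with the heavy-tailed scaling of \cite{ZKV20}.

\paragraph{Positioning of VERD-KL.}
To our knowledge, no earlier method attains the tuned KL rate when $\rho$, $L$,
$p$, and the geometry are all unknown. The new steps are the organization of
the search by promised decrease per call, the counting argument across critical
values, and the selection rule. The lower bound confirms the benchmark for
every $p$. For $p=2$ it parallels the known gap bounds.

\section{Setting and Why Tuning-Free Adaptation Is Nontrivial}

We minimize $f=g+\iota_X$ from a point $x_0\in X$. Here $X\subseteq\R^d$ is
closed and convex, $g$ is proper, lower semicontinuous, and $\rho$-weakly convex
with $\rho>0$, and $f^\star=\inf f>-\infty$. Each call to the measurable oracle
$G$ uses a fresh sample $\xi$. For some $p\in(1,2]$, some $L>0$, and all
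$x\in X$,
\begin{equation}\tag{O}\label{eq:O}
 \bar G(x):=\E G(x,\xi)\in\partial g(x),
 \qquad \E\|G(x,\xi)\|^p\le L^p.
\end{equation}
The oracle of \cite{NNH26} is the case $p=2$. Put $\beta=1-1/p\in(0,1/2]$. For
$\mu\ge\rho$ define
\[
 P_\mu x=\arg\min_y\{f(y)+\mu\|y-x\|^2\},
 \qquad S_\mu(x)=2\mu\|x-P_\mu x\|.
\]
The Moreau envelope is $F(x)=f_{1/(2\rho)}(x)=\min_y\{f(y)+\rho\|y-x\|^2\}$,
and the performance measure is $S=S_\rho=\|\nabla F\|$. The letter $C$ denotes
universal constants, which in particular do not depend on $p$, $d$, or the KL
exponent.

\begin{assumption}[KL geometry with several critical values]\label{ass:kl}
There are $\alpha\in[0,2]$, $A>0$, and a set $\cZ\subset\R$ of $N\ge1$ points
such that, with $0^0=1$,
\[
 \dist(F(x),\cZ)\le A\,S(x)^\alpha
 \qquad\text{for all }x\in\cV:=\{x\in X:f(x)\le f(x_0)\}.
\]
\end{assumption}

We call $(\alpha,A,\cZ)$ a \emph{description} and write
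\[
 \nu=\frac1{2-\alpha+1/\beta}\le\beta,\qquad
 \tau_T=\Bigl(\frac{\rho AL^{1/\beta}}T\Bigr)^\nu,\qquad
 \bar N=N\log^4(eN).
\]

\paragraph{Comparator class.}
The assumption covers three situations.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item The inequality $S\ge c(F-f^\star)^\theta$ of \cite{NNH26} is the
description $(1/\theta,c^{-1/\theta},\{f^\star\})$. For $p=2$ this gives the
$\nu$ and $\tau_T$ of the introduction. We impose the inequality on the initial
sublevel set, as in \cite{MKT26}, whereas \cite{NNH26} imposes it on a set
containing the trajectories. Both conditions hold when the inequality is
global.

\item Every objective has the description $(0,A,\{f^\star\})$ for any positive
$A\ge f(x_0)-f^\star$.

\item If $g$ and $X$ are semialgebraic and $\cV$ is compact, a description with
$\alpha>1$ exists. Indeed, $F$ is $C^1$ and semialgebraic. By the \L{}ojasiewicz
inequality \cite[Theorem~3.1]{BDL07}, each critical point $\bar x$ has an open
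neighborhood on which $|F-F(\bar x)|\le A'S^{\alpha'}$ for some $A'$ and
$\alpha'>1$. Finitely many such neighborhoods cover the critical points in
$\cV$, and $S$ is bounded away from zero on the rest of $\cV$. Take the values
$F(\bar x)$ as $\cZ$, the smallest exponent (capped at $2$) as $\alpha$, and
$A$ large.
\end{enumerate}

\subsection{Why a larger portfolio does not suffice}

Adding $\rho$, $L$, and $p$ to the grid of \cite{NNH26} meets three obstacles.
First, an even split among $K$ guesses multiplies the leading term by $K^\nu$.
Second, a proximal certificate computed with $\mu<\rho$ has no guarantee, while
one computed with $\mu\gg\rho$ can overstate $S$ by a factor of order
$\mu/\rho$. Scores from different guesses are therefore not comparable. Third,
steps that have shrunk near a saddle must grow again after it is passed, and a
decreasing restart schedule does not allow this.

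\section{VERD-KL}

The method works in rounds. In each round, descent runs from $x_0$ nominate
candidates, and a selection phase turns them into one point and one score.

\paragraph{Three subroutines.}
All samples are fresh, $\Lambda$ is an odd positive integer, and ties are broken
by a fixed rule. We write $\B(u,r)$ for the closed ball.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item $\Step(u,r,q)$ starts at $y_1=u$. For $t=1,\dots,q$ it computes
\[
 G_t=G(y_t,\xi_t),\qquad V_t=\sum_{i\le t}\|G_i\|^2,\qquad
 y_{t+1}=\Pi_{\B(u,r)}\Pi_X\bigl(y_t-rG_t/\sqrt{V_t}\bigr),
\]
with $y_{t+1}=y_t$ if $V_t=0$. It returns $q^{-1}\sum_{t\le q}y_t$.

\item $\Drop(u,u';n,\Lambda)$, for $n\ge\Lambda$, returns the median of
$\Lambda$ averages. Each averages $\lfloor n/\Lambda\rfloor$ independent copies
of $\langle G(u'+t(u-u'),\xi),u-u'\rangle$, with $t$ uniform on $[0,1]$.

\item $\Prox_\mu(x;n,\Lambda)$ runs $\Lambda$ independent copies of
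\[
 y_0=x,\qquad
 y_{t+1}=\Pi_X\Bigl[y_t-\frac{G(y_t,\xi_t)+2\mu(y_t-x)}{\mu(t+2)}\Bigr]
\]
for $\lfloor n/\Lambda\rfloor$ steps. It returns the final iterate $z$ whose
median distance to the $\Lambda$ final iterates is least. The \emph{score} of
$x$ is $2\mu\|x-z\|$.
\end{itemize}
When $\mu\ge\rho$, the \emph{error} of a call to $\Prox_\mu$ is
$2\mu\|z-P_\mu x\|$. It bounds the difference between the score and $S_\mu(x)$.

\paragraph{Allocation.}
Fix a confidence level $\delta\in(0,1/2]$. Round $k\ge1$ uses
\[
 \cM_k=\{2^i:i\in\mathbb Z,\ |i|\le2k\},\qquad I_k=|\cM_k|\le5k,\qquad
 \ell_k=\lceil\log_2(2^{15}k^5/\delta)\rceil.
\]
Its runs are indexed by $j\ge1$, where $2^j$ serves as a guess for $N$. Run $j$
uses
\begin{equation}\label{eq:alloc}
 \Lambda=2(j+\ell_k)+1,\quad H=2I_kk\Lambda,\quad R=2^jk,\quad
 m=\max\Bigl\{2^i:i\in\mathbb Z,\ 2^i\le\frac{2^k}{36j^2RH}\Bigr\}.
\end{equation}
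It is \emph{feasible} if $m\ge\Lambda$. At most $k$ runs are feasible.

\begin{algo}{Algorithm 1: descent run $j$ of round $k$, with margin $\varepsilon>0$}
Set $u=x_0$ and the \emph{promise} $\lambda=\lambda_0:=8^k\varepsilon^2$.
Perform $R$ trials as follows.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item A trial takes the pairs $(\mu,q)\in\cM_k\times\{1,2,4,\dots,m\}$ one at a
time. Put $r=\sqrt{\lambda q/\mu}$ and $M=m/q$, and repeat this \emph{batch}.
\begin{enumerate}[itemsep=1pt]
\item Set $u_0=u$ and $u_{i+1}=\Step(u_i,r,q)$ for $0\le i<M$.
\item Draw a \emph{sample} $y$ uniformly from $u_0,\dots,u_{M-1}$, and score it
by $\Prox_\mu(y;m,\Lambda)$.
\item If $\Drop(u_0,u_M;m,\Lambda)\ge\lambda m+\varepsilon\|u_0-u_M\|$,
\emph{accept} the batch and set $u=u_M$. Otherwise \emph{reject} it.
\end{enumerate}
When the pair's rejections in this trial exceed its acceptances by $\Lambda$,
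\emph{retire} it for this trial and take the next pair.
\item The trial stops and \emph{succeeds} as soon as it has $H$ acceptances in
total. Then $\lambda$ is doubled. It \emph{fails} if all pairs are retired
first. Then $\lambda$ is halved.
\end{enumerate}
For each $\mu$, output as \emph{nominee} the lowest-scored sample drawn with
that $\mu$, or $x_0$ if there is none.
\end{algo}

\begin{algo}{Algorithm 2: VERD-KL}
\textbf{Input:} $x_0$ and $\delta$. Set $s_0=0$. For $k=1,2,\dots$:
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item If $s_{k-1}>0$, execute every feasible run with margin
$\varepsilon=2^{-19}s_{k-1}$.
\item For each $\mu\in\cM_k$, rescore the nominees for $\mu$ by
$\Prox_\mu(\,\cdot\,;2^k/(4I_kk),2\ell_k+1)$. Let $w_\mu$ have the least score,
with $w_\mu=x_0$ if no run was executed.
\item Set $z=x_{k-1}$. For $\mu\in\cM_k$ in increasing order, score $z$,
$w_\mu$, and $x_{k-1}$ by $\Prox_\mu(\,\cdot\,;2^k/(12I_k),2\ell_k+1)$. Let $s$
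be the least score, and replace $z$ by the point \emph{returned} by that call.
\item Set $(x_k,s_k)=(z,s)$.
\end{enumerate}
\textbf{Output after $T\ge4$ calls:} $\widehat x_T=x_k$ with
$k=\lfloor\log_2T\rfloor-1$.
\end{algo}

\paragraph{Call accounting.}
There are at most $2I_kk$ pairs. A trial therefore has at most $H$ acceptances
and at most $H+2I_kk\Lambda=2H$ rejections. A batch uses at most $3m$ calls, so
run $j$ uses at most $9RHm\le2^k/(4j^2)$. Step~1 costs at most $2^k/2$, and
Steps~2 and~3 cost at most $2^k/4$ each. Rounds $1,\dots,k$ thus use at most
$2^{k+1}\le T$ calls.

\subsection{Design choices the proof depends on}

\paragraph{A common promise.}
Every pair in a trial must lower $f$ by $\lambda$ per optimization call. An
accepted batch is thus equally useful whether or not its parameters are
correct. The accuracy of the test does not depend on $\rho$.

\paragraph{A margin taken from the previous score.}
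The margin must exceed the noise of the test, which depends on the unknown $L$
and $p$. We do not estimate this noise. If the margin is below it, then the
previous score is already at the noise level, and Step~3 can fall back on
$x_{k-1}$.

\section{Main Results}

Let $\ms$ be the power of two in $[\rho,2\rho)$. Let $k_0$ be the least positive
integer with $4^{k_0}\ge\max\{\rho,1/\rho\}$, so that $\ms\in\cM_k$ for
$k\ge k_0$.

\begin{proposition}[Verified descent]\label{prop:descent}
There is a universal $C_1\ge1$ with the following property. Suppose
\eqref{eq:O} and Assumption~\ref{ass:kl} hold, $k\ge k_0$, run $j$ is feasible,
$2^j\ge C_1N$, and $\varepsilon\ge1440L(\Lambda/m)^\beta$. With probability at
least $1-7RH2^{-\Lambda}$, its nominee $y$ for $\ms$ satisfies
\[
 S_{\ms}(y)\le2^{15}t,\qquad
 t:=\max\Bigl\{\varepsilon,
 \Bigl(\frac{C_1N\rho AL^{1/\beta}}{RHm}\Bigr)^\nu\Bigr\}.
\]
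\end{proposition}

Since $RHm\ge2^k/(72j^2)$, the number of pairs does not affect the second term
of $t$. The proof is in Appendix~\ref{app:descent}.

\begin{proposition}[Selection without $\rho$]\label{prop:select}
Let $k\ge k_0$. For $\mu\in\cM_k$ with $\mu\ge\ms$, let $e_\mu$ be the largest
of the three errors at $\mu$ in Step~3, and let $E_k$ be the sum of these
$e_\mu$. Then, on every sample path,
\[
 S(x_k)\le2s_k+3E_k,\qquad
 s_k\le2\min\{S_{\ms}(x_{k-1}),S_{\ms}(w_{\ms})\}+8E_k.
\]
\end{proposition}

Appendix~\ref{app:select} proves this. The two propositions combine into the
main result.

\begin{theorem}[Tuning-free adaptation to KL geometry]\label{thm:main}
There is a universal constant $C$ such that the following holds under
\eqref{eq:O} and Assumption~\ref{ass:kl}. Put $\ell=\log(\delta^{-1}\log T)$ and
\[
 \mathcal B_T=C\bar N^\nu\Bigl(\frac{\rho AL^{1/\beta}}T\Bigr)^\nu
 +CL\log T\,\Bigl(\frac{\bar N\ell^2\log T}T\Bigr)^\beta.
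\]
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For every $T\ge\max\{16,\rho,1/\rho\}$, we have
$\E S(\widehat x_T)\le\mathcal B_T$.
\item With probability at least $1-\delta$, we have
$S(\widehat x_T)\le\mathcal B_T$ for all such $T$ simultaneously.
\end{enumerate}
\end{theorem}

The algorithm uses none of $\rho,L,p,\alpha,A,\cZ,T$. At each $T$, part~(a)
therefore holds with the infimum of $\mathcal B_T$ over all valid $(p,L)$ and
all descriptions. The proofs of the theorem and its corollaries are in
Appendix~\ref{app:main}.

\begin{corollary}[Rate adaptation without logarithms]\label{cor:rate}
If $\alpha<2$, then
\[
 \limsup_{T\to\infty}\frac{\E S(\widehat x_T)}{\tau_T}\le C\bar N^\nu
 \qquad\text{and}\qquad
 \limsup_{T\to\infty}\frac{S(\widehat x_T)}{\tau_T}\le C\bar N^\nu
 \quad\text{almost surely.}
\]
\end{corollary}

\begin{corollary}[Reduced search under a known modulus]\label{cor:known}
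If $\rho$ is known and $\cM_k$ is replaced by $\{\ms\}$, then
Theorem~\ref{thm:main} holds with the second term of $\mathcal B_T$ replaced by
$CL(\bar N\ell^2\log^2T/T)^\beta$.
\end{corollary}

\paragraph{Optimality.}
Knowing all the parameters would improve the leading term by at most a constant.

\begin{proposition}[Matching lower bound]\label{prop:lower}
There is a universal $C$ with the following property. Let $p\in(1,2]$,
$\alpha\in[0,2]$, $\rho,L,A>0$, and an integer $T\ge1$ satisfy
\begin{equation}\label{eq:regime}
 C\tau_T^2\le\rho A\tau_T^\alpha\le L^2.
\end{equation}
There are a dimension $d$ and a ball $X\subset\R^d$ centered at $x_0=0$ such
that every randomized algorithm making $T$ oracle calls in $X$ and returning
$\widehat x\in X$ has $\E S(\widehat x)\ge\tau_T/C$ on some $\rho$-weakly convex
instance that satisfies \eqref{eq:O} and has the description
$(\alpha,A,\{f^\star\})$.
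\end{proposition}

For $0<\alpha<2$, condition \eqref{eq:regime} holds for all large $T$. The proof
is in Appendix~\ref{app:lower}.

\section{Proof Ideas and Rate Comparison}

For each promise $\lambda$, one pair has the right curvature and sample size.
With high probability, that pair is retired only after it samples a nearly
stationary point. By the KL inequality, the current objective value is then
close to $\cZ$ or to $f(x_0)$. Between two failures at promise $\lambda$ there
is a success at promise $\lambda/2$, which lowers $f$ by at least $H\lambda m/2$.
Only a few values so far apart fit near these $N+1$ points. This bounds the
number of failures at each promise, and the KL-dependent parts of the bounds
form a geometric series. The run must therefore fail at a small promise, where
it samples a good point.

For selection, consider Step~3 from the moment it reaches $\ms$. Replacing a
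point by its proximal point and doubling $\mu$ increases the score by a factor
of at most $(1-\rho/4\mu)^{-1}$, up to estimation errors. These factors have
product at most $2$. A good candidate that enters at $\ms$ thus forces a small
score at the largest $\mu$, where scores can be trusted.

Table~\ref{tab} compares the bounds in the setting of \cite{NNH26}.
Theorem~\ref{thm:main} improves both terms of \eqref{eq:carp}.

\begin{table}[h]
\centering\small
\caption{Order of $\E S(\widehat x_T)$ for $p=2$ and a fixed description with
$N=1$. Our rows use $\delta=1/2$.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Method & Given & Bound\\
\midrule
Tuned restart \cite{ERA26} & $\rho,L,\theta,c$, initial gap & $\tau_T$\\
CARP-KL \cite{NNH26} & $\rho,L,T$, ranges & $\tau_T\log^{3\nu}T+LT^{-1/2}\log^2T$\\
Reduced CARP-KL \cite{NNH26} & $\rho,L,T$, ranges, gap bound
 & $\tau_T\log^{2\nu}T+LT^{-1/2}\log^{3/2}T$\\
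Theorem~\ref{thm:main} & nothing & $\tau_T+LT^{-1/2}\log^{3/2}T\,\log\log T$\\
Corollary~\ref{cor:known} & $\rho$ & $\tau_T+LT^{-1/2}\log T\,\log\log T$\\
\bottomrule
\end{tabular}
\end{table}

\section{Limitations and Conclusion}

For KL exponents above $1/2$ and one critical value, not knowing the geometry,
curvature, oracle scale, tail index, and horizon costs only a universal constant
asymptotically. Several critical values leave the exponent unchanged.

At $\theta=1/2$, that is $\alpha=2$, the additive term eventually dominates and
logarithms remain. We have not shown that they are necessary, or that the
dependence on $N$ is optimal. The condition $T\ge\max\{\rho,1/\rho\}$ arises
because the curvature grid is centered at $1$. The numerical constants are
large, and we make no claim about practical performance.

\appendix
\section*{Supplementary Analysis}

\section{Proximal Geometry and the Subroutines}

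This appendix collects the estimates used by both phases of the algorithm. We
use the standard facts that $\bar G(x)\in\partial f(x)$ for $x\in X$, that
$2\mu(x-P_\mu x)\in\partial f(P_\mu x)$, and that
\begin{equation}\label{eq:hypo}
 \langle v-v',y-y'\rangle\ge-\rho\|y-y'\|^2
 \qquad\text{for }v\in\partial f(y),\ v'\in\partial f(y').
\end{equation}

\subsection{Deterministic estimates}

For $x\in X$ and $r>0$, let $\Gamma_r(x)=f(x)-\min_{\B(x,r)}f\ge0$.

\begin{lemma}[Proximal geometry]\label{lem:geo}
Let $x,y\in X$ and $\mu\ge\rho$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item $f(x)-f(y)=\int_0^1\langle\bar G(y+t(x-y)),x-y\rangle\,dt$, and
$S_\mu(x)\le2L$.
\item If $v\in\partial f(y)$, then
$S_\mu(x)\le\|v\|/(1-\rho/2\mu)+2\mu\|x-y\|$. In particular,
$S_{\ms}(x)\le4S(x)$.
\item The distance $D=\|x-P_\rho x\|$ satisfies
\[
 D\le\max\{r,\,2\Gamma_r(x)/(\rho r)\},\qquad
 0\le f(x)-F(x)\le\max\{1,D/r\}\,\Gamma_r(x).
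\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $t\mapsto f(y+t(x-y))+\frac\rho2t^2\|x-y\|^2$ is convex. At
every $t\in[0,1]$ it has the subgradient
$\langle\bar G(y+t(x-y)),x-y\rangle+\rho t\|x-y\|^2$. Integration gives the
identity. Since $\|\bar G\|\le L$, the function $f$ is $L$-Lipschitz on $X$.
Hence $\mu\|x-P_\mu x\|^2\le f(x)-f(P_\mu x)\le L\|x-P_\mu x\|$.

(b) Applying \eqref{eq:hypo} at $y$ and $P_\mu y$ gives
$(2\mu-\rho)\|y-P_\mu y\|\le\|v\|$, which is the claim for $x=y$. Next write
$x-y=a+b$ with $a=P_\mu x-P_\mu y$. By \eqref{eq:hypo},
$2\mu\langle b,a\rangle\ge-\rho\|a\|^2$, so
\[
 \|x-y\|^2\ge(1-\rho/\mu)\|a\|^2+\|b\|^2\ge\|b\|^2.
\]
Thus $S_\mu$ is $2\mu$-Lipschitz, and the claim follows. For the last statement
take $y=P_\rho x$ and $v=2\rho(x-y)$, and use $\rho\le\ms\le2\rho$.

(c) Assume $D>0$, since otherwise $f(x)=F(x)$. The function
$f+\rho\|\cdot-x\|^2$ is $\rho$-strongly convex, so $f(x)-F(x)\ge\rho D^2/2$.
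With $t=\min\{1,r/D\}$, its convexity gives
\[
 f(x+t(P_\rho x-x))\le f(x)-t(f(x)-F(x)).
\]
Hence $\Gamma_r(x)\ge t(f(x)-F(x))\ge t\rho D^2/2$, which implies both bounds.
\end{proof}

\begin{lemma}[Power inequality]\label{lem:power}
For vectors $u,w$ and $p\in(1,2]$,
\[
 \|u+w\|^p\le\|u\|^p+p\|u\|^{p-2}\langle u,w\rangle+5\|w\|^p,
\]
where the middle term is zero if $u=0$.
\end{lemma}

\begin{proof}
Assume $u,w\ne0$. If $\|w\|\le\|u\|$, concavity of $z\mapsto z^{p/2}$ gives the
inequality with last term $\frac p2\|u\|^{p-2}\|w\|^2\le\|w\|^p$. If
$\|w\|>\|u\|$, then $(\|u\|+\|w\|)^p-\|u\|^p\le(2^p-1)\|w\|^p\le3\|w\|^p$, and
the middle term is at least $-2\|w\|^p$.
\end{proof}

\subsection{Stochastic estimates}

If $\Lambda$ independent nonnegative variables have means at most $\sigma$,
each exceeds $16\sigma$ with probability at most $1/16$. A union bound over
majorities gives
\begin{equation}\label{eq:median}
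 \Prob(\text{their median exceeds }16\sigma)
 \le2^\Lambda16^{-\Lambda/2}=2^{-\Lambda}.
\end{equation}
The next three lemmas are stated for fixed arguments. Because samples are
fresh, they also hold conditionally on the past.

\begin{lemma}[Local step]\label{lem:step}
For $u\in X$, the point $u^+=\Step(u,r,q)$ lies in $X\cap\B(u,r)$, and
\[
 \E f(u^+)-\min_{\B(u,r)}f\le3rLq^{-\beta}+\tfrac52\rho r^2.
\]
\end{lemma}

\begin{proof}
The ball is centered in the convex set $X$, so projection onto it maps $X$ into
$X$. All iterates and their average therefore lie in $X\cap\B(u,r)$. Let $w$
minimize $f$ on this set. Neither projection increases the distance to $w$, so
whenever $V_t>0$,
\[
 \langle G_t,y_t-w\rangle\le
 \frac{\sqrt{V_t}}{2r}\bigl(\|y_t-w\|^2-\|y_{t+1}-w\|^2\bigr)
 +\frac{r\|G_t\|^2}{2\sqrt{V_t}}.
\]
Sum by parts, using $\|y_t-w\|\le2r$ and
$\sum_t\|G_t\|^2/\sqrt{V_t}\le2\sqrt{V_q}$. This gives
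$\sum_t\langle G_t,y_t-w\rangle\le3r\sqrt{V_q}$. Moreover,
$\E\sqrt{V_q}\le\E(\sum_t\|G_t\|^p)^{1/p}\le Lq^{1/p}$. Weak convexity gives
\[
 f(y_t)-f(w)\le\langle\bar G(y_t),y_t-w\rangle+2\rho r^2,\qquad
 f(u^+)\le\frac1q\sum_{t\le q}f(y_t)+\frac\rho2r^2.
\]
Taking expectations and combining these bounds proves the lemma.
\end{proof}

\begin{lemma}[Decrease estimate]\label{lem:drop}
For $u,u'\in X$ and $n\ge\Lambda$, with probability at least $1-2^{-\Lambda}$,
\[
 |\Drop(u,u';n,\Lambda)-(f(u)-f(u'))|\le240L(\Lambda/n)^\beta\|u-u'\|.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:geo}(a), each summand has mean $f(u)-f(u')$. Its centered
$p$-th moment is at most $(2L\|u-u'\|)^p$. Let
$q=\lfloor n/\Lambda\rfloor\ge n/(2\Lambda)$. Applying Lemma~\ref{lem:power} one
summand at a time bounds the $p$-th moment of a centered sum by
$5q(2L\|u-u'\|)^p$. Each average thus has mean absolute error at most
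$10Lq^{-\beta}\|u-u'\|\le15L(\Lambda/n)^\beta\|u-u'\|$. Now use
\eqref{eq:median}.
\end{proof}

\begin{lemma}[Proximal estimate]\label{lem:prox}
For $x\in X$, $\mu\ge\rho$, and $n>0$, the error $e$ of $\Prox_\mu(x;n,\Lambda)$
satisfies
\[
 \E e\le180L(\Lambda/n)^\beta,\qquad
 \Prob\bigl(e>1440L(\Lambda/n)^\beta\bigr)\le2^{-\Lambda}.
\]
\end{lemma}

\begin{proof}
Consider one copy. Put $v=2\mu(x-P_\mu x)$, $D_t=y_t-P_\mu x$, and $a=1/(t+2)$.
Projection is nonexpansive, so
\[
 \|D_{t+1}\|\le\|(1-2a)D_t-(a/\mu)(G(y_t,\xi_t)-v)\|.
\]
We have $\|v\|\le2L$, and \eqref{eq:hypo} gives
$\langle D_t,\bar G(y_t)-v\rangle\ge-\mu\|D_t\|^2$. By Lemma~\ref{lem:power},
\[
 \E\|D_{t+1}\|^p\le\bigl[(1-2a)^p+pa(1-2a)^{p-1}\bigr]\E\|D_t\|^p+5(3La/\mu)^p.
\]
The bracket is at most $(1-a)^p$ by convexity of $z\mapsto z^p$. Hence
\[
 (t+2)^p\,\E\|D_{t+1}\|^p\le(t+1)^p\,\E\|D_t\|^p+5(3L/\mu)^p.
\]
Since $\|D_0\|\le L/\mu$, we get $\E\|D_q\|^p\le5(3L/\mu)^p(q+1)^{1-p}$ for all
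$q\ge0$. For $q=\lfloor n/\Lambda\rfloor$ this yields
$2\mu\,\E\|D_q\|\le30L(\Lambda/n)^\beta$.

Let $D$ be the median distance of the $\Lambda$ final iterates from $P_\mu x$.
A majority of them lie in $\B(P_\mu x,D)$, and each of these has median distance
at most $2D$ to the iterates. The returned point is therefore within $2D$ of a
majority. Two majorities intersect, so $e\le2\mu\cdot3D$. The tail bound follows
from \eqref{eq:median}. The mean bound follows because a median of nonnegative
numbers is at most twice their average.
\end{proof}

\section{Verified Descent}\label{app:descent}

This appendix proves Proposition~\ref{prop:descent}. Since $S_{\ms}\le2L$, we
may assume $t\le L$. The hypothesis on $\varepsilon$ gives
$\varepsilon>Lm^{-\beta}\ge L2^{-k/2}$, and so
\begin{equation}\label{eq:top}
 \lambda_0\mu\ge2^k\varepsilon^2>L^2\qquad\text{for all }\mu\in\cM_k.
\end{equation}
Call the test of a batch \emph{accurate} if $\Drop$ errs by at most
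$\varepsilon\|u_0-u_M\|$. By Lemma~\ref{lem:drop}, each test is accurate with
conditional probability at least $1-2^{-\Lambda}$, whatever its pair. An
accepted batch with an accurate test lowers $f$ by at least $\lambda m$.

\subsection{The reference pair}

Define $b=b(\lambda)>0$ by
\[
 \lambda\ms=b^2(b/L)^{1/\beta}.
\]
Doubling $\lambda$ multiplies $b$ by at most $2^{1/4}$, and \eqref{eq:top} gives
$b(\lambda_0)>L\ge t$. Call $\lambda\in\{\lambda_0,\lambda_0/2,\dots\}$
\emph{admissible} if $b(\lambda)\ge t$. The least admissible promise
$\lambda_\bot$ satisfies $b(\lambda_\bot)\le2^{1/4}t$.

For admissible $\lambda$, the \emph{reference pair} is $(\ms,q)$, where $q$ is
the least power of two with $q\ge\max\{1,(L/b)^{1/\beta}\}$. We have $q\le m$
because $b\ge\varepsilon>Lm^{-\beta}$. The radius $r$ of this pair satisfies
$\ms r=b\sqrt{q(b/L)^{1/\beta}}$. Therefore
\begin{equation}\label{eq:ref}
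 \ms r^2=\lambda q,\qquad
 \max\{\varepsilon,Lq^{-\beta}\}\le b\le\ms r,\qquad
 \ms r\le\sqrt2\,b\ \text{ if }b\le L.
\end{equation}
In particular, $\lambda=(\ms r)^2/(\ms q)\ge8^{-k}\varepsilon^2$. There are thus
at most $6k+1$ admissible promises.

\subsection{Retirement produces a witness}

Put $C_0=75+900\cdot3600$. A batch of the reference pair at an admissible
promise is a \emph{witness} if its sample $y$ satisfies
\begin{equation}\label{eq:witness}
 S(y)\le5100\,b,\qquad
 |f(y)-f(u_0)|\le C_0\lambda m,\qquad
 |F(y)-f(u_0)|\le C_0\lambda m.
\end{equation}

\begin{lemma}[One batch]\label{lem:batch}
Given the past, a batch of the reference pair is accepted or is a witness with
probability at least $3/4$.
\end{lemma}

\begin{proof}
Write $f(u_{i+1})=f(u_i)-\Gamma_r(u_i)+Z_i$. By Lemma~\ref{lem:step} and
\eqref{eq:ref}, $Z_i\ge0$ and $\E Z_i\le6\lambda q$. By Markov's inequality and
$2^{-\Lambda}\le1/12$, each of the following fails with probability at most
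$1/12$:
\[
 \sum_{i<M}Z_i\le72\lambda m,\qquad
 \Gamma_r(y)\le\frac{12}M\sum_{i<M}\Gamma_r(u_i),\qquad
 \text{the test is accurate.}
\]
Suppose all three hold and the batch is rejected. By \eqref{eq:ref},
$\varepsilon\|u_0-u_M\|\le\varepsilon Mr\le\lambda m$, so
$f(u_0)-f(u_M)\le3\lambda m$. It follows that
$\sum_i\Gamma_r(u_i)\le75\lambda m$. Consequently,
\[
 |f(y)-f(u_0)|\le75\lambda m,\qquad \Gamma_r(y)\le900\lambda q=900\ms r^2.
\]
Lemma~\ref{lem:geo}(c) gives $\|y-P_\rho y\|\le1800\ms r/\rho\le3600r$, and
then $0\le f(y)-F(y)\le3600\cdot900\lambda m$. This proves the last two
inequalities of \eqref{eq:witness}. If $b\le L$, then
$S(y)\le3600\ms r\le5100b$. If $b>L$, then $S(y)\le2L\le2b$.
\end{proof}

\begin{lemma}[One trial]\label{lem:trial}
Given the past, a trial at an admissible promise fails without containing a
witness with probability at most $3^{-\Lambda}$.
\end{lemma}

\begin{proof}
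Along the batches of the reference pair in this trial, let $W$ be the number of
rejections minus the number of acceptances. Let $Y=3^W$ until the first witness,
and $Y=0$ from then on. Since $\frac14\cdot3+\frac34\cdot\frac13=1$,
Lemma~\ref{lem:batch} shows that $Y$ is a nonnegative supermartingale. It starts
at $1$. A failed trial retires the reference pair, so if it has no witness, $Y$
reaches $3^\Lambda$. The maximal inequality gives the bound.
\end{proof}

\subsection{Counting failures}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
The run has at most $3RH$ batches. By Lemmas~\ref{lem:drop}, \ref{lem:prox},
and~\ref{lem:trial}, the following hold together with probability at least
$1-7RH2^{-\Lambda}$:
\begin{itemize}[itemsep=0pt]
\item every test is accurate;
\item every call to $\Prox_{\ms}$ has error at most $\varepsilon$;
\item every failed trial at an admissible promise contains a witness.
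\end{itemize}
We work on this event. In particular, $f(u)$ never increases.

Suppose some trial fails at $\lambda_\bot$. Its witness has a sample with
$S\le5100\cdot2^{1/4}t\le6100t$. By Lemma~\ref{lem:geo}(b), the nominee then has
$S_{\ms}\le4\cdot6100t+2\varepsilon\le2^{15}t$, as required. We now assume that
no trial fails at $\lambda_\bot$ and derive a contradiction.

\emph{At least half of the trials fail.}
An acceptance at $\lambda_0$ would give $\lambda_0m\le f(u_0)-f(u_M)\le LMr$.
This is equivalent to $\lambda_0\mu q\le L^2$, contrary to \eqref{eq:top}. So
the promise never exceeds its initial value, and at least $R/2$ trials fail.
By our assumption, all promises are admissible.

\emph{Failures occur near $N+1$ values.}
Fix $\lambda$ and choose one witness in each trial that fails at $\lambda$. We
claim that its starting value satisfies
\[
 \dist\bigl(f(u_0),\cZ\cup\{f(x_0)\}\bigr)\le w:=A(5100b)^\alpha+C_0\lambda m.
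\]
If its sample $y$ lies in $\cV$, this follows from Assumption~\ref{ass:kl} and
\eqref{eq:witness}. Otherwise
$f(u_0)\le f(x_0)<f(y)\le f(u_0)+C_0\lambda m$, and the claim holds again.

\emph{Failures at one promise are separated.}
Between two failures at $\lambda$ there is a success at $\lambda/2$, which
lowers $f$ by at least $H\lambda m/2$. The chosen starting values are therefore
$H\lambda m/2$-separated, and they lie in $N+1$ intervals of length $2w$. Their
number is at most
\[
 (N+1)\Bigl(1+\frac{4w}{H\lambda m}\Bigr)
 \le CN\Bigl(1+\frac A{Hm}\cdot\frac{b^\alpha}\lambda\Bigr).
\]

\emph{Summation.}
Since $\alpha\le2$, doubling $\lambda$ multiplies $b^\alpha/\lambda$ by at most
$2^{-1/2}$. At $\lambda_\bot$ we have
$b^\alpha/\lambda=\ms L^{1/\beta}b^{-1/\nu}\le2\rho L^{1/\beta}t^{-1/\nu}$.
Summing over the at most $6k+1$ admissible promises gives a universal
$C_2\ge1$, independent of $C_1$, with
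\[
 \frac R2\le C_2\Bigl(Nk+\frac{N\rho AL^{1/\beta}}{Hm\,t^{1/\nu}}\Bigr)
 \le\frac{2C_2}{C_1}R.
\]
The last step uses $R=2^jk\ge C_1Nk$ and the definition of $t$. Taking
$C_1=5C_2$ gives the contradiction.
\end{proof}

\section{Selection without the Modulus}\label{app:select}

\begin{proof}[Proof of Proposition~\ref{prop:select}]
Let $s^\mu$ and $z^\mu$ be the values of $s$ and $z$ after Step~3 processes
$\mu\ge\ms$. Let $y$ be the point with the least score at that stage. Then
$\partial f(P_\mu y)$ contains a vector of norm $S_\mu(y)\le s^\mu+e_\mu$, and
$\|z^\mu-P_\mu y\|\le e_\mu/(2\mu)$. For every $\mu'\ge\rho$,
Lemma~\ref{lem:geo}(b) gives
\begin{equation}\label{eq:rung}
 S_{\mu'}(z^\mu)\le\frac{s^\mu+e_\mu}{1-\rho/2\mu'}+\frac{\mu'}\mu e_\mu.
\end{equation}
Taking $\mu=\max\cM_k$ and $\mu'=\rho$ proves $S(x_k)\le2s_k+3E_k$.

If $2\mu\in\cM_k$, then $z^\mu$ is scored at $2\mu$. So \eqref{eq:rung} with
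$\mu'=2\mu$ gives
\[
 s^{2\mu}\le\frac{s^\mu+3e_\mu}{1-\rho/4\mu}+e_{2\mu}.
\]
Whatever happened at the values $\mu<\ms$, we also have
\[
 s^{\ms}\le\min\{S_{\ms}(x_{k-1}),S_{\ms}(w_{\ms})\}+e_{\ms}.
\]
Finally, $\prod_{\mu\ge\ms}(1-\rho/4\mu)\ge1-\sum_{\mu\ge\ms}\rho/4\mu\ge1/2$.
When the recursion is unrolled, the minimum therefore has coefficient at most
$2$, and each $e_\mu$ has coefficient at most $8$.
\end{proof}

\section{Proof of the Main Theorem}\label{app:main}

\subsection{One round}

Fix $k\ge k_0$. Let $j$ be the least positive integer with $2^j\ge C_1N$, and
let $\Lambda,H,R,m$ be given by \eqref{eq:alloc}. Then $j^42^j\le C\bar N$.
Define
\[
 \zeta_k=L\Bigl(\frac{\bar NI_kk^2\ell_k^2}{2^k}\Bigr)^\beta
 +LI_k\Bigl(\frac{I_k\ell_k}{2^k}\Bigr)^\beta,
 \qquad Q_k=\bar N^\nu\tau_{2^k}+\zeta_k.
\]
Since $\nu\le\beta\le1/2$, we have $Q_{k-1}\le\sqrt2\,Q_k$. From
$RHm\ge2^k/(72j^2)$ and $\Lambda\le5j\ell_k$ we obtain
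\begin{equation}\label{eq:noise}
 \eta_k:=1440L(\Lambda/m)^\beta\le C\zeta_k,\qquad
 \Bigl(\frac{C_1N\rho AL^{1/\beta}}{RHm}\Bigr)^\nu\le C\bar N^\nu\tau_{2^k}.
\end{equation}

Let $\cE_k$ be the event on which both of the following hold:
\begin{itemize}[itemsep=0pt]
\item every call in Steps~2 and~3 with $\mu\ge\ms$ has error within the
threshold of Lemma~\ref{lem:prox};
\item if $m\ge\Lambda$ and $\varepsilon=2^{-19}s_{k-1}\ge\eta_k$, the conclusion
of Proposition~\ref{prop:descent} holds for run $j$.
\end{itemize}
Steps~2 and~3 call $\Prox$ at most $I_k(k+3)\le20k^2$ times. Using
$\Lambda\le2\cdot2^{\Lambda/2}$, we get
\begin{equation}\label{eq:fail}
 \Prob(\cE_k^c\mid\text{earlier rounds})
 \le20k^22^{-\ell_k}+70\cdot2^jk^3\Lambda2^{-\Lambda}
 \le160k^32^{-\ell_k}\le\frac\delta{128k^2}.
\end{equation}
Lemma~\ref{lem:prox} gives $\E E_k\le C\zeta_k$. On $\cE_k$ we also have
$E_k\le C\zeta_k$, and the errors at $\ms$ in Step~2 are at most $C\zeta_k$.

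Proposition~\ref{prop:select} and Lemma~\ref{lem:geo}(a),(b) give, on every
sample path,
\begin{align}
 s_k&\le4L+8E_k &&(k\ge k_0),\label{eq:triv}\\
 s_k&\le8S(x_{k-1})+8E_k\le16s_{k-1}+24E_{k-1}+8E_k &&(k>k_0).\label{eq:keep}
\end{align}

\begin{lemma}[Score contraction]\label{lem:contract}
For $k>k_0$,
\[
 s_k\le\bigl(\tfrac18+16\cdot\mathbf 1_{\cE_k^c}\bigr)s_{k-1}
 +CQ_k+24E_{k-1}+8E_k.
\]
\end{lemma}

\begin{proof}
Outside $\cE_k$, use \eqref{eq:keep}. If $m<\Lambda$, then
$L\le\eta_k\le C\zeta_k$, and \eqref{eq:triv} suffices. If
$\varepsilon<\eta_k$, then $s_{k-1}\le C\zeta_k$, and \eqref{eq:keep} suffices.
In the remaining case, the conclusion of Proposition~\ref{prop:descent} holds.
With \eqref{eq:noise} and the accuracy of Step~2, it gives
$S_{\ms}(w_{\ms})\le2^{15}\varepsilon+CQ_k$. Proposition~\ref{prop:select} then
gives $s_k\le2^{16}\varepsilon+CQ_k+8E_k$, and $2^{16}\varepsilon=s_{k-1}/8$.
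\end{proof}

\subsection{Solving the recursion}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollaries~\ref{cor:rate} and~\ref{cor:known}]
For part~(a), put $a_k=\E s_k$. For part~(b), put $a_k=s_k$ and work on
$\bigcap_{k\ge k_0}\cE_k$, which has probability at least $1-\delta$ by
\eqref{eq:fail}. In both cases \eqref{eq:triv} and Lemma~\ref{lem:contract} give
\[
 a_{k_0}\le4L+CQ_{k_0},\qquad a_k\le\tfrac14a_{k-1}+CQ_k\quad(k>k_0).
\]
In case~(a) this uses \eqref{eq:fail} and the fact that $s_{k-1}$ is determined
by the earlier rounds. Since $Q_i\le2^{(k-i)/2}Q_k$ for $i\le k$,
\[
 a_k\le4^{k_0-k+1}L+CQ_k.
\]
Now let $T\ge\max\{16,\rho,1/\rho\}$ and $k=\lfloor\log_2T\rfloor-1$. Then
$4^k>T^2/16\ge T$, so $k\ge k_0$. Also $4^{k_0}\le4T\le16\cdot2^k$, so the first
term is at most $64L2^{-k}\le64\zeta_k$. By the first inequality of
Proposition~\ref{prop:select}, $\E S(\widehat x_T)\le CQ_k$ in case~(a), and
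$S(\widehat x_T)\le CQ_k$ in case~(b).

It remains to simplify $\zeta_k$. We have $2^k>T/4$, $k\le C\log T$, and
$\ell_k\le C\ell$. Since $I_k\le5k$ and $k^{2\beta}\le k$,
\[
 \zeta_k\le CLk\,(\bar Nk\ell_k^2/2^k)^\beta,
\]
which proves the theorem. All arguments apply unchanged to $\cM_k=\{\ms\}$.
There $I_k=1$ and $\zeta_k\le2L(\bar Nk^2\ell_k^2/2^k)^\beta$, which proves
Corollary~\ref{cor:known}.

If $\alpha<2$, then $\nu<\beta$ and $\zeta_k=o(\tau_{2^k})$. This gives the
first part of Corollary~\ref{cor:rate}. By \eqref{eq:fail} and the
Borel--Cantelli lemma, almost surely $\cE_k$ holds from some round on. Starting
the pathwise recursion at that round gives $S(x_k)\le CQ_k+O(4^{-k})$, which
proves the second part.
\end{proof}

\section{Lower Bound}\label{app:lower}

This appendix proves Proposition~\ref{prop:lower}. Its notation is local.

\subsection{A chain whose stationary points are minimizers}

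Fix a nondecreasing $C^2$ function $\Psi$ that equals $0$ on $(-\infty,1/2]$ and
$1$ on $[1,\infty)$. Let $\Phi(t)=(1+\tanh t)/(1+\tanh1)$ and
$\gamma=\min_{[-1,1]}\Phi'\in(0,1)$. For $z\in\R^n$, with $z_0=1$, define
\[
 h(z)=\sum_{i=1}^nh_i(z),\qquad
 h_i(z)=\max\{0,\ 1-\Psi(z_{i-1})\Phi(z_i),\ -z_i\}.
\]
For a universal $B\ge2$, all three pieces have gradients and Hessians of norm at
most $B/2$. The set $\partial h_i$ is the convex hull of the active gradients,
and $\partial h=\sum_i\partial h_i$. Each coordinate occurs in at most two
summands. Hence $h$ is $B$-weakly convex, and any sum of subgradients of
distinct summands has norm at most $B\sqrt n$. All these subgradients have
nonpositive entries. Moreover, $h(0)\le n$, and $h(z)=0$ exactly when every
$z_i\ge1$.

Suppose $h(z)>0$, and let $i$ be the first index with $z_i<1$. The middle piece
of $h_i$ then lies in $(0,1)$. So the zero piece is inactive, and the middle
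piece is active only if $z_i>-1$. Therefore
\begin{equation}\label{eq:slope}
 v_i\le-\gamma\qquad\text{for all }v\in\partial h(z).
\end{equation}

\subsection{Scaling and the KL inequality}

Write $\tau=\tau_T$ and set
\[
 \eta=\frac{\gamma\tau}{12B^2},\quad
 n=\Bigl\lfloor\frac{\gamma^2\rho A\eta^{\alpha-2}}{4B^2}\Bigr\rfloor,\quad
 \omega=\frac{B\eta}\rho,\quad
 D=\frac{4B\sqrt n}\gamma,\quad
 \pi=\Bigl(\frac{2B\eta}L\Bigr)^{1/\beta}.
\]
If $C\ge4B^2/\gamma^2$, then \eqref{eq:regime} gives $n\ge1$ and
$2B\eta\sqrt n\le L$. In particular, $\pi\le1$. Since $n$ is at least half the
quantity inside the floor and $1/\nu\ge1/\beta\ge2$,
\begin{equation}\label{eq:coins}
 \frac{T\pi}n\le\frac{8B^2}{\gamma^2}(2B)^{1/\beta}\Bigl(\frac\eta\tau\Bigr)^{1/\nu}
 \le\frac{8B^2}{\gamma^2}\Bigl(\frac\gamma{6B}\Bigr)^2<\frac14.
\end{equation}
Take $d\ge n+16(T+1)nD^2$ and $X=\B(0,\omega D)\subset\R^d$. For a $d\times n$
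matrix $U$ with orthonormal columns $u_1,\dots,u_n$, put
\[
 g(x)=\eta\omega\,h(z),\qquad z=U^\top x/\omega.
\]
Then $g$ is $\rho$-weakly convex, and $f^\star=0$ because $D\ge\sqrt n$.

At a point $x\in X$ with $f(x)>0$, every subgradient has norm at least
$\sigma:=\gamma\eta/2$. Indeed, it has the form $\eta(Uv+\kappa x/\omega)$ with
$v\in\partial h(z)$ and $\kappa\ge0$, where $\kappa>0$ only on the boundary of
$X$. If $\kappa\le\gamma/2$, its component along $u_i$ is at most $-\sigma$, by
\eqref{eq:slope} and $z_i<1$. Otherwise its norm is at least
$\eta(\gamma D/2-B\sqrt n)\ge\sigma$. Consequently,
\begin{equation}\label{eq:min}
 S(x)<\sigma\quad\Longrightarrow\quad P_\rho x\text{ minimizes }f.
\end{equation}

The choice of $n$ gives
\[
 \max\{f(0),\sigma^2/(4\rho)\}\le B\eta^2n/\rho\le A\sigma^\alpha.
\]
Let $x\in\cV$. If $S(x)\ge\sigma$, then $F(x)\le f(0)\le AS(x)^\alpha$.
Otherwise \eqref{eq:min} gives $F(x)=S(x)^2/(4\rho)\le AS(x)^\alpha$. Thus
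$(\alpha,A,\{0\})$ is a description.

Finally, a point with $|z_n|<1/2$ is at distance at least $\omega/2$ from every
minimizer. Since $\rho\omega\ge\sigma$, \eqref{eq:min} implies
\begin{equation}\label{eq:far}
 |z_n|<1/2\quad\Longrightarrow\quad S(x)\ge\sigma.
\end{equation}

\subsection{The oracle hides the last coordinate}

Let $J=\max\{0\le i\le n:|z_i|\ge1/2\}$. Let $v^{(i)}$ be the gradient of the
first active piece of $h_i$ at $z$, with $v^{(n+1)}=0$. Then $v^{(i)}=0$ for
$i\ge J+2$. For $\xi\sim\mathrm{Bernoulli}(\pi)$ define
\[
 G(x,\xi)=\eta U\Bigl(\sum_{i\le J}v^{(i)}+\frac\xi\pi\,v^{(J+1)}\Bigr).
\]
Its mean lies in $\partial g(x)$, and
$(\E\|G\|^p)^{1/p}\le B\eta\sqrt n+B\eta\pi^{-\beta}\le L$. So \eqref{eq:O}
holds.

Draw $U$ uniformly at random, and let $K_t=\xi_1+\dots+\xi_t$. By
\eqref{eq:coins}, $K_T<n$ with probability at least $3/4$. Condition on such
coins and on the internal randomness of the algorithm, and regard its output as
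query $T+1$.

Consider a modified interaction in which call $t$ is answered with the columns
$u_i$, $i>K_t$, replaced by zero. In it, query $x_t$ depends only on
$u_1,\dots,u_{K_{t-1}}$. Given these columns, each later column is uniform on
the unit sphere of a subspace of dimension at least $d-n$. Chebyshev's
inequality gives
\[
 \Prob\bigl(|\langle u_i,x_t\rangle|\ge\omega/2\bigr)\le\frac{4D^2}{d-n}
 \qquad(i>K_{t-1}).
\]
By a union bound, with probability at least $3/4$ no such event occurs for any
$t\le T+1$.

In that case $J\le K_{t-1}$ at query $t$. The true answer then involves only the
first $J+\xi_t\le K_t$ columns, so it equals the modified answer. By induction
the two interactions coincide, and the output has $|z_n|<1/2$. This happens with
overall probability at least $1/2$. By \eqref{eq:far},
\[
 \E S(\widehat x)\ge\frac\sigma2=\frac{\gamma^2}{48B^2}\,\tau_T
\]
on average over $U$, and hence for some fixed $U$. \qed

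\end{document}
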